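# Least Trimmed and Least Weighted Squares – Sensitivity without Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider i.i.d. data of fixed dimension with bounded, non-degenerate carriers and a bounded conditional density of the response. The probability that some change of $k$ of the $n$ observations moves the least trimmed squares (over a compact convex set) by $\delta$ or more is shown to be at most $Ck/\sqrt{n\delta}$. So one deletion has an effect $O_p(1/n)$ without any regression model, identifiability or consistency. For uniform disturbances the rate $k^2/n$ and the tail exponent $1/2$ are attained. For the same disturbances the least weighted squares with smooth weights vanishing near 1 do not have this stability: with probability bounded away from zero, a positive fraction of all single deletions move them by at least $cn^{-1/2}$.

**MSC 2020:** 62J05, 62F35

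**Key words:** The least trimmed squares, the least weighted squares, sensitivity analysis, non-identifiability.

## Introduction and notation

Let $z_1,z_2,\dots$ be independent points of $\mathbb R^p\times\mathbb R$ with common law $P$, where $p$ is fixed. For $z=(x,y)$ and $\beta\in\mathbb R^p$ put $r_z(\beta)=y-x'\beta$ and $\rho_z(\beta)=|r_z(\beta)|$. For a given sample let $s_1(\beta)\le s_2(\beta)\le\dots$ be the ordered absolute residuals, and let $L_i=s_1^2+\dots+s_i^2$. Fix $\gamma\in(0,1)$ and a compact convex set $\mathcal K\subset\mathbb R^p$ of diameter $d>0$. Put $h=\lfloor\gamma n\rfloor$.

**Definition 1.** The least trimmed squares (LTS, [9]) $\hat\beta$ minimize $L_h$ over $\mathcal K$. For a non-increasing $w:[0,1]\to[0,1]$, the least weighted squares (LWS, [11]) minimize over $\mathcal K$
$$L^w(\beta)=\sum_i w\Big(\frac{i-1}{n}\Big)s_i^2(\beta).$$
When observations are deleted or inserted, $h$ and the weights are kept unless we say otherwise.

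Víšek [12] studied LTS for fixed bounded carriers and disturbances with a symmetric density $f$ that decreases strictly on $(0,\infty)$. His Theorem 2 states that deleting one observation changes $\hat\beta$ by $O_p(1/n)$. His Theorem 3 represents the change by a formula whose denominator is $\gamma-2u_\gamma f(u_\gamma)$ plus a random term, where $u_\gamma$ is the $\gamma$-quantile of the absolute disturbance. He reads the random term as a sign of high sensitivity and conjectures that LWS with smooth weights would do better.

If $f$ is flat, then $\gamma-2u_\gamma f(u_\gamma)=0$ and only the random term is left. LTS is then not even consistent (Assertion 5). We ask how much of the $1/n$ bound survives when nothing is identified, and whether smooth weights help in that case. Under the assumptions below the whole bound survives (Theorem 1), while smooth weights can destroy it (Theorem 2).

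**Assumptions $\mathcal B$.** There are $B\ge1$ and $\eta>0$ such that $\|x\|\le B$, the conditional law of $y$ given $x$ has a density bounded by $B$, and
$$P\{|y|\le B\}\ge\gamma+4\eta,\qquad P\{|x'v|\le\eta\}\le\gamma-4\eta\quad\text{for all }\|v\|=1.\tag{1}$$

**Remark 1.** The first part of (1) only fixes a scale. The second holds for some $\eta$ whenever $P\{x'v=0\}<\gamma$ for all $v\ne0$. The population criterion may have many minimizers or be constant on an open set. Decreasing $\eta$, we assume $\eta\le\gamma/(20B)$.

All points below have $\|x\|\le B$. We write $\Pr$ for the probability of events concerning samples, $I\{\cdot\}$ for an indicator, and $(W)_j=W(W-1)\cdots(W-j+1)$. Positive constants $C,c$ may change from line to line. In the next section they depend only on $p,\gamma,B,\eta,\mathcal K$. In all assertions and proofs $n$ is large.

## Sensitivity analysis of the least trimmed squares

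Let Assumptions $\mathcal B$ hold. We keep $h=\lfloor\gamma n\rfloor$ but allow other sample sizes. The *solution* of a sample is the pair $(H,\hat\beta)$, with $H$ a set of $h$ observations and $\hat\beta\in\mathcal K$, that minimizes $\sum_{z\in H}r_z^2(\beta)$. Ties are resolved lexicographically, first in $\beta$ and then in the sorted list of points of $H$. Put $\hat s=s_h(\hat\beta)$ and $\theta=(\hat\beta,\hat s)$. Observations outside $H$ are *trimmed*. We use repeatedly that
$$\text{deleting trimmed observations does not change the solution,}\tag{2}$$
and that
$$P\{s\le\rho(\beta)\le s+t\}\le 2Bt\quad\text{for all }\beta,\ s\text{ and }t\ge0.\tag{3}$$

A sample of size $N\in[n,(1+\eta)n]$ is *regular* if its empirical measure is within $\eta$ of $P$ on the class $\mathcal C$ of Lemma A.1. This fails with probability at most $Ce^{-cn}$. By (1) and (3), a regular sample satisfies, for all $v$ and all $\beta\in\mathcal K$,
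$$\begin{gathered}\sum_{z\in H}(x'v)^2\ge\eta^3n\|v\|^2,\qquad P\{\rho(\hat\beta)\ge\hat s\}\ge3\eta,\\ \eta\le s_i(\beta)\le C\quad\text{for } h/2\le i\le h+3\eta n.\end{gathered}\tag{4}$$

A *$k$-modification* consists of at most $k$ operations. Each deletes an observation, inserts an arbitrary point with $\|x\|\le B$, or changes $h$ by one. For a sample of size $N$ put
$$X_N(t)=\max\big\{\|\beta-\hat\beta\|:\ \beta\in\mathcal K,\ L_h(\beta)-L_h(\hat\beta)\le t\|\beta-\hat\beta\|\big\}.$$

**Assertion 1.** *There is $C_0\ge1$ with the following property. Let the sample be regular, and let either $k\le\eta n$ or all operations be insertions. Then a $k$-modification adds to $L_h$ a function that is $C_0k$-Lipschitz on $\mathcal K$. For deletions and insertions the same holds for each $L_i$, $i\le h+1$. Every minimizer of the modified LTS criterion lies within $X_N(C_0k)$ of $\hat\beta$.*

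**Proof.** Inserting $z$ changes $L_i$ into
$$L_i-(s_i^2-\rho_z^2)_+,\tag{5}$$
and a deletion is the reverse operation. Also $L_{i+1}-L_i=s_{i+1}^2$. All $s_i$ and $\rho_z$ are $B$-Lipschitz, and the order statistics that occur are bounded by (4). This gives the Lipschitz bound. A minimizer $\beta$ of the modified criterion therefore satisfies $L_h(\beta)-L_h(\hat\beta)\le C_0k\|\beta-\hat\beta\|$. ∎

We shall bound $X_N$ by the shortage of residuals just above $\hat s$, and then bound that shortage by $X_N$.

Fix $\delta\in[1/n,d]$ and put $m=n\delta$. A constant $\varepsilon>0$ with $6B^2\varepsilon d\le\eta$ will be chosen in the proof of Assertion 3. Divide $\mathbb R^{p+1}$ into congruent cubes of diameter $\varepsilon\delta$. To a cube $Q$ with centre $(b,\sigma)$ assign the set
$$T_Q=\{z:\ \sigma+2B\varepsilon\delta<\rho_z(b)\le\tau\},$$
where $\tau\le\infty$ is the largest value for which $P(T_Q)\le A\delta$, with $A=8B^2$.

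The *cube of a sample* is the one containing $\theta$, and we write $T$ for its set. By (3), $\tau\ge\sigma+2B\varepsilon\delta+4B\delta$. Hence
$$\{\hat s+3B\varepsilon\delta<\rho(\hat\beta)\le\hat s+4B\delta\}\ \subset\ T\ \subset\ \{\rho(\hat\beta)>\hat s\}.\tag{6}$$
Call $Q$ *good* if $P(T_Q)\ge c_0\delta$, where $c_0=\min(A,\eta/d)$. The cube of a regular sample is good: either $P(T)=A\delta$, or $\tau=\infty$ and then $P(T)\ge3\eta-6B^2\varepsilon\delta\ge\eta$.

For a sample of size $N$ with $W$ observations in $T$, define
$$D_N=(NP(T)-W)_+,\qquad K_N=\sup_{1/n\le\delta\le d}\frac{\mathbb E D_N}{\sqrt{n\delta}},\qquad K_N^+=\max_{0\le j\le\sqrt{nd}}K_{N+j}.$$
Trivially $K_N\le C\sqrt n$ for $N\le2n$. In Assertions 2–4 we take $n\le N\le(1+\eta/2)n$.

**Assertion 2.** *(a) Let $V(\theta)$ be sets with $P(V(\theta))\le q$ for all $\theta$, and let $j\ge Nq$ be a positive integer. The probability that $V(\theta)$ contains at least $3j$ trimmed observations is at most $2^{-j}$.*

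*(b) If the cube of the sample is good, insert $j\le\sqrt m$ independent points with law $P(\cdot\mid T)$. The probability that the cube is good and the solution changes is at most $C(1+K_N^+)j/\sqrt m$.*

**Proof.** (a) Let $W$ count these observations. We may assume $j\le N-h$. If the last $j$ observations are trimmed, then by (2) $\theta$ equals its value for the first $N-j$. Exchangeability gives $\mathbb E(W)_j\le(N)_jq^j\le j^j$. On the other hand, $W\ge3j$ implies $(W)_j\ge(2j)^j$.

(b) Take a sample of size $N+j$ from $P$ and a good cube $Q$. By (2) and (6) the following two events coincide:

- the whole sample has cube $Q$, and its last $j$ points lie in $T_Q$;
- the first $N$ points have cube $Q$, the last $j$ lie in $T_Q$, and inserting them does not change the solution.

Divide their probabilities by $P(T_Q)^j$ and sum over good $Q$. By exchangeability,
$$\Pr(\text{good cube, no change})=\mathbb E\left[I\{\text{good cube}\}\,\frac{(W)_j}{(N+j)_j\,P(T)^j}\right],\tag{7}$$
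where the right side refers to the sample of size $N+j$ and $W$ counts its observations in $T$. The ratio is at least
$$\Big(1-\frac{D_{N+j}+j}{c_0m}\Big)_+^j\ge1-\frac{j(D_{N+j}+j)}{c_0m}.$$
So (7) is at least $1-Ce^{-cn}-Cj(K_N^+\sqrt m+j)/m$, which gives (b). ∎

**Assertion 3.** *For all $t\ge1$ and $\delta>0$,*
$$\Pr(X_N(t)\ge\delta)\le C(1+K_N^+)\,\frac{t}{\sqrt{n\delta}}.$$

**Proof.** Summing over the scales $\delta,2\delta,4\delta,\dots$, it suffices to prove this bound for the event $E$ that some $\beta^*\in\mathcal K$ satisfies
$$\delta\le\|\beta^*-\hat\beta\|\le2\delta,\qquad L_h(\beta^*)-L_h(\hat\beta)\le2t\delta.$$
We may assume that $\delta\le d$ and that $t/\sqrt m$ is below any prescribed constant. In particular $m$ is large. Let $E$ occur for a regular sample, and let $H^*$ consist of $h$ observations with the smallest $\rho(\beta^*)$.

First we show that $H^*$ contains many trimmed observations. Since $\hat\beta$ minimizes $\sum_Hr_z^2$ over the convex set $\mathcal K$, (4) gives
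$$\sum_{z\in H}r_z^2(\beta^*)\ge L_h(\hat\beta)+\eta^3m\delta.$$
Points of $H$ have $\rho(\beta^*)\le\hat s+2B\delta$, and points of $H^*\setminus H$ have $\rho(\beta^*)\ge\hat s-2B\delta$. Hence the left side is at most $L_h(\beta^*)+C\delta|H^*\setminus H|$. It follows that $|H^*\setminus H|\ge c_1m$, with $c_1$ independent of $\varepsilon$. Now fix
$$c_2=\min(c_1/30,\ \eta/d),\qquad\varepsilon=c_2/(12B^2).$$

Next we find a part of $T$ whose points favour $\beta^*$. Let $U=\{\rho(\hat\beta)\ge\hat s\}$, and let $v$ run through a fixed finite $\varepsilon$-net of the ball of radius 2. Put $b_v=\hat\beta+\delta v$, and let $\tau_v$ be the least number with $P(U\cap\{\rho(b_v)\le\tau_v\})=c_2\delta$. It exists for regular samples by (4). Define
$$V_v=U\cap\{\rho(b_v)\le\tau_v+3B\varepsilon\delta\},$$
and $V_v=\emptyset$ if $\tau_v$ does not exist. This set depends on the sample only through $\theta$, and $P(V_v)\le2c_2\delta$ by (3). By Assertion 2(a), outside an event of probability $Ce^{-cm}$, every $V_v$ contains fewer than $3\lceil4c_2m\rceil\le c_1m/2$ trimmed observations. Assume this, and choose $v$ with $\|b_v-\beta^*\|\le\varepsilon\delta$.

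Trimmed observations lie in $U$. So at least $c_1m/2$ points of $H^*$ have $\rho(\beta^*)>\tau_v+2B\varepsilon\delta$. The set
$$G=\{\rho(\hat\beta)>\hat s+3B\varepsilon\delta,\ \rho(b_v)\le\tau_v\}$$
has $P(G)\ge c_2\delta/2$ by (3). Its points satisfy
$$\rho(\beta^*)\le\tau_v+B\varepsilon\delta<s_h(\beta^*)\le\hat s+2B\delta.$$
Hence $G\subset T$ by (6).

Put $g=\lfloor2t/(\eta B\varepsilon)\rfloor+1$, which is at most $\min(c_1m,h)/2$. Suppose $g$ points of $G$ are inserted, and exchange them for the $g$ points of $H^*$ with the largest $\rho(\beta^*)$. The latter have $\rho(\beta^*)\ge\max(\eta,\tau_v+2B\varepsilon\delta)$, so each exchange lowers the sum of squares at $\beta^*$ by at least $\eta B\varepsilon\delta$. The total gain exceeds $2t\delta$, and the solution changes.

Finally, $P(G\mid T)\ge c_2/(2A)$. So for a suitable $C$, a sample of $j=\lceil Ct\rceil\le\sqrt m$ points from $P(\cdot\mid T)$ contains $g$ points of $G$ with probability at least $1/2$. Assertion 2(b) yields
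$$\Pr(E)\le C(1+K_N^+)t/\sqrt m+Ce^{-cm}+Ce^{-cn},$$
and the last two terms are at most $C/\sqrt m$. ∎

**Assertion 4.** $K_N\le C\sqrt{\log(2+K_N^+)}$.

**Proof.** For an integer $j\ge1$ and $\Lambda\ge1$, let $E$ be the event that the sample is regular, $D_N\ge2j$ and $X_N(C_0j)<\Lambda\delta$. Suppose that $E$ occurs with cube $Q$, and that $j$ further observations from $P$ all fall in $T_Q$.

By (6) they leave $s_h(\hat\beta)$ unchanged, and by Assertion 1 they move $\hat\beta$ by less than $\Lambda\delta$. So the value $\tilde\theta$ of $\theta$ for the enlarged sample is within $2B\Lambda\delta$ of $Q$. Moreover, the enlarged sample has at most $NP(T_Q)-j$ points in $T_Q$. Both properties are symmetric in the $N+j$ observations, so exchangeability gives
$$\Pr(E,\ \theta\in Q)\,P(T_Q)^j\le\Pr\big(\operatorname{dist}(\tilde\theta,Q)\le2B\Lambda\delta\big)\,\big(P(T_Q)-j/N\big)_+^j.$$
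Only cubes with $P(T_Q)>0$ occur on $E$. We have $NP(T_Q)\le2Am$, and at most $C\Lambda^{p+1}$ cubes lie within $2B\Lambda\delta$ of a given point. Therefore $\Pr(E)\le C\Lambda^{p+1}e^{-j^2/(2Am)}$. With Assertion 3,
$$\Pr(\text{regular},\ D_N\ge2j)\le C\Lambda^{p+1}e^{-j^2/(2Am)}+C(1+K_N^+)\frac{j}{\sqrt{\Lambda m}}.$$
Choose $\Lambda^{p+1}=e^{j^2/(4Am)}$. The right side is then at most $C(1+K_N^+)e^{-cj^2/m}$. Summing the minimum of this bound and 1 over $j$, we get
$$\mathbb ED_N\le2+C\sqrt{m\log(2+K_N^+)}+Cne^{-cn}.$$
Since $m\ge1$, the assertion follows. ∎

Let $S_{n,k}$ be the supremum of $\|\beta-\hat\beta\|$ over all $k$-modifications of $z_1,\dots,z_n$ and all minimizers $\beta$ of the modified LTS criterion.

**Theorem 1.** *Under Assumptions $\mathcal B$ there is $C=C(p,\gamma,B,\eta,\mathcal K)$ such that for all $n\ge1/\gamma$, $t\ge1$, $k\ge1$ and $\delta>0$,*
$$\Pr(X_n(t)\ge\delta)\le\frac{Ct}{\sqrt{n\delta}},\qquad\Pr(S_{n,k}\ge\delta)\le\frac{Ck}{\sqrt{n\delta}}.\tag{8}$$
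*Thus $S_{n,k}=O_p(k^2/n)$. In particular, if $\hat\beta_{-\ell}$ denotes LTS without the $\ell$-th observation, then $n\max_\ell\|\hat\beta-\hat\beta_{-\ell}\|=O_p(1)$, uniformly over all $P$ satisfying $\mathcal B$ with given $B$ and $\eta$.*

**Proof.** Put $M_i=\max\{K_N:\ n\le N\le n+i\sqrt{nd}\}$. For large $n$, Assertion 4 gives $M_i\le C+M_{i+1}/2$ for all $i\le\log_2n+1$. Iterating and using $K_N\le C\sqrt n$, we obtain $K_n^+=M_1\le C$.

Assertion 3 now gives the first bound, and Assertion 1 gives the second for $k\le\eta n$. No distance in $\mathcal K$ exceeds $d$, so after enlarging $C$ the bounds are trivial for bounded $n$ and for $k>\eta n$. ∎

## Sensitivity analysis under uniform disturbances

**Assumptions $\mathcal U$.** Assumptions $\mathcal B$ hold and $y=x'\beta^0+e$, where $\beta^0$ is interior to $\mathcal K$ and $e$ is uniform on $[-1,1]$ and independent of $x$. The weight function is non-increasing and Lipschitz, $w(0)=1$, $w=0$ on $[\gamma,1]$, and $w'$ has bounded variation.

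The smoothness condition holds for continuous piecewise linear weights and for $C^2$ weights. Throughout this section $\mathcal U$ holds, constants may also depend on $\beta^0$ and $w$, and we translate so that $\beta^0=0$.

Both criteria have the form $L=\sum_{i\le h+1}\pi_iL_i$ with a probability vector $\pi$. For LTS, $\pi_h=1$. For LWS, $\pi_i=w((i-1)/n)-w(i/n)$. Choose $u\in(0,\gamma/5]$ with $w(4u)\ge1/2$. In both cases $\pi$ gives mass at least $1/2$ to $\{i\ge4un\}$.

Put $\bar s=(1+\gamma)/2$. Fix $a>0$ with $\{\|\beta\|\le4a\}\subset\mathcal K$ and $Ba\le\min(u,(1-\gamma)/10)$. Then
$$\text{for }\|\beta\|\le4a,\text{ the residual }r_z(\beta)\text{ has, given }x,\text{ density }\tfrac12\text{ on }[-\bar s,\bar s].\tag{9}$$

Let $F_\beta$ be the empirical distribution function of the $\rho_z(\beta)$, and put
$$G_\beta(s)=F_\beta(s)-s,\qquad\omega(t)=\sqrt{t\log n/n}+\log n/n.$$
Call the sample *typical* if the inequality of Lemma A.1(c) holds. Typical samples are regular. For $\|\beta\|,\|b\|\le4a$ and $s,\tilde s\in[0,\bar s]$ they satisfy
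$$|G_\beta(s)|\le C\omega(1),\qquad|G_\beta(s)-G_b(\tilde s)|\le C\omega(\|\beta-b\|+|s-\tilde s|).\tag{10}$$
In particular $s_i(\beta)+G_\beta(s_i(\beta))=i/n+O(\log n/n)$ for $i\le(\gamma+\eta)n$. For such $i,j$ it follows that
$$|s_i(\beta)-i/n|\le C\omega(1),\qquad|s_i(\beta)-s_j(b)|\le C\omega(\|\beta-b\|)+C|i-j|/n.\tag{11}$$

We also need the function $\Theta_i(\beta,s)=is^2-\sum_z(s^2-r_z^2(\beta))_+$. It is concave in $s^2$, with supergradient $i-nF_\beta(s)$, and it attains its maximum $L_i(\beta)$ at $s=s_i(\beta)$. Hence
$$0\le L_i(\beta)-\Theta_i(\beta,s)\le|nF_\beta(s)-i|\cdot|s_i^2(\beta)-s^2|.\tag{12}$$

**Assertion 5.** *Let $L$ be either criterion, $\|b\|\le a$ and $\zeta>0$. The probability that all minimizers of $L$ lie within $\zeta$ of $b$ is bounded away from zero as $n\to\infty$. In particular, neither estimator is consistent.*

**Proof.** Let $P^*$ have density $1-\kappa(r_z^2(b)-\mu)$ with respect to $P$, where $\mu=\int r_z^2(b)\,dP$ and $\kappa=M/\sqrt n$. Put $\varphi(r)=\sum_i\pi_i((i/n)^2-r^2)_+$. By (12),
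$$L(\beta)\ge\sum_i\pi_i\frac{i^3}{n^2}-\sum_z\varphi(r_z(\beta)).$$
At $\beta=b$ the two sides differ by $O_p(1)$ under $P^*$, because $\sup_{s\le\bar s}|G_b(s)|=O_p(n^{-1/2})$.

Compute $\int\varphi(r_z(\beta))\,dP^*$ by integrating first over $e\in[-1,1]$. Extending this integral to the whole line can only increase it for large $n$, and by (9) changes nothing at $\beta=b$. Since $\varphi$ is even, we get for all $\beta\in\mathcal K$
$$\int\big[\varphi(r_z(b))-\varphi(r_z(\beta))\big]dP^*\ge\frac\kappa2\Big(\int\varphi\Big)\int(x'(\beta-b))^2dP\ge c\kappa\|\beta-b\|^2.$$

The function $\varphi(r_z(\beta))$ is a mixture of indicators of sets $\{\rho(\beta)\le s\}$. By Lemma A.1(a), the supremum over $\beta$ of its absolute centred sum has mean at most $C\sqrt n$, with $C$ independent of $M$. So for large $M$ the event $E$ in question has probability at least $1/2$ under $P^*$. The Cauchy–Schwarz inequality gives $1/4\le\Pr(E)(1+C\kappa^2)^n\le\Pr(E)e^{CM^2}$. ∎

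**Assertion 6.** *There is $c_3>0$ with the following property. Let the sample be typical, and let $b$ minimize either criterion $L$, with $\|b\|\le3a$. Suppose that*
$$\|\beta^*-b\|=\delta\in[(\log n)^2/n,\ a],\qquad1\le k\le n\delta/\log n,\qquad L(\beta^*)-L(b)\le c_3k\delta.$$
*Then there is a set of at least $cn$ observations such that, after any $k$ of them are deleted, every minimizer is at distance at least $c\delta$ from $b$. This remains true if in addition $k$ points with $|y|>\bar s$ are inserted.*

**Proof.** Call $z$ *favourable* if $u\le\rho_z(b)\le2u$, $|x'(\beta^*-b)|>\eta\delta$, and $r_z(b)$ and $x'(\beta^*-b)$ have opposite signs. By (1) and (9) such points have probability at least $(1-\gamma)u/2$. So at least $cn$ observations are favourable. They satisfy $\rho_z(b)+\eta\delta\le\rho_z(\beta^*)\le3u$.

By (5), deleting $z$ adds $\sum_i\pi_i(\tilde s_i^2-\rho_z^2)_+$ to the criterion. Here $\tilde s_i$ are the order statistics of the reduced sample, so $s_i\le\tilde s_i\le s_{i+k}$ throughout the $k$ deletions. By (11), $\tilde s_i(\beta^*)-\tilde s_i(b)=o(\delta)$ uniformly.

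Thus the value of $(\tilde s_i^2-\rho_z^2)_+$ at $\beta^*$ minus its value at $b$ is at most $o(\delta)$ for all $i$, and at most $-2u\eta\delta+o(\delta)$ for $i\ge4un$. With $c_3=u\eta/4$, each deletion lowers $L(\beta^*)-L(b)$ by at least $2c_3\delta$. The inserted points leave the value at $b$ unchanged and cannot raise the value at $\beta^*$.

The final criterion $\tilde L$ therefore has $\tilde L(\beta^*)\le\tilde L(b)-c_3k\delta$. By Assertion 1, $\tilde L(\beta)\ge\tilde L(b)-2C_0k\|\beta-b\|$ on $\mathcal K$. So its minimizers are at distance at least $c_3\delta/(2C_0)$ from $b$. ∎

In the next two proofs $v=(\delta,0,\dots,0)'$, and $\Delta f(\beta)=f(\beta+v)+f(\beta-v)-2f(\beta)$.

**Theorem 2.** *Under Assumptions $\mathcal U$ there is $c>0$ such that, for all large $n$, the following holds with probability at least $c$. For at least $cn$ indices $\ell$, deleting the $\ell$-th observation alone moves LWS by at least $cn^{-1/2}$.*

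**Proof.** Let $\delta=\lambda n^{-1/2}$ with fixed $\lambda>0$. We shall show that
$$\sup_{\|\beta\|\le a}|\Delta L^w(\beta)|\le(\lambda\xi_n+o_p(1))\,\delta,\tag{13}$$
where $\xi_n\ge0$ does not depend on $\lambda$ and $\mathbb E\xi_n\le C$.

This suffices. By Assertion 5, the minimizer $b$ has $\|b\|\le a$ with probability bounded away from zero, and then $L^w(b+v)-L^w(b)\le\Delta L^w(b)$. For small $\lambda$, the bound (13) is at most $c_3\delta$ with probability as close to 1 as we wish. Assertion 6 with $k=1$ then applies.

To prove (13), take a typical sample. For $\|\beta\|\le2a$,
$$L^w(\beta)=\int_0^{\bar s}2s\sum_{i>nF_\beta(s)}w\Big(\frac{i-1}n\Big)\,ds.$$
Let $\Omega(t)=\int_t^1w$. The difference $\sum_{i>j}w((i-1)/n)-n\Omega(j/n)$ is $C/n$-Lipschitz in $j$. By (10), replacing the inner sum by $n\Omega(F_\beta(s))$ alters $\Delta L^w$ by at most $C\omega(\delta)=o(\delta)$.

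Let $\nu$ be the variation measure of $w'$ plus Lebesgue measure on $[0,1]$. Write
$$\Omega(s+g)=\Omega(s)-w(s)g-\tfrac12w'(s)g^2+R(s,g).$$
Then $|\partial R/\partial g|\le|g|\,\nu([s-|g|,s+|g|])$. We take $g=G_\beta(s)$. By (10) and Fubini's theorem, $R$ contributes at most $Cn\,\omega(1)^2\omega(\delta)=o(\delta)$ to $\Delta L^w$. The linear and quadratic terms remain.

Up to a constant, the linear term is $-\sum_z\varphi(r_z(\beta))$, where now $\varphi(r)=\int_{|r|}^\infty2sw(s)\,ds$ and $w$ is extended by zero. Its second difference is at most $\sqrt n\,\xi_n\delta^2=\lambda\xi_n\delta$ in absolute value, where
$$\xi_n=n^{-1/2}\sup_{\|\beta\|\le2a}\Big|\sum_z\varphi''(r_z(\beta))\,x_{(1)}^2\Big|$$
and $x_{(1)}$ is the first coordinate of $x$. The summands are centred by (9), since $\int\varphi''=0$. As $\varphi''$ has bounded variation, they are mixtures of indicators of sets $\{r(\beta)\ge s,\ x_{(1)}^2>t\}$ against a fixed finite signed measure. Lemma A.1(a) gives $\mathbb E\xi_n\le C$.

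The quadratic term is $\Phi(\beta)=n^{-1}\sum_{z,\tilde z}k_\beta(z,\tilde z)$, where
$$k_\beta(z,\tilde z)=-\int_0^\gamma sw'(s)\big(I\{\rho_z(\beta)\le s\}-s\big)\big(I\{\rho_{\tilde z}(\beta)\le s\}-s\big)\,ds.$$
We bound it without conditioning on typicality. By (9) this kernel has mean zero in each argument, and so has $\Delta k_\beta$. With $f_j(\rho)=-\int_\rho^\infty s^jw'(s)\,ds$,
$$k_\beta(z,\tilde z)=f_1(\max(\rho_z,\rho_{\tilde z}))-f_2(\rho_z)-f_2(\rho_{\tilde z})+\text{const}.$$
Put $\nu_z=\nu([\rho_z-B\delta,\rho_z+B\delta])$, all residuals being taken at $\beta$. The last formula gives
$$|\Delta k_\beta(z,\tilde z)|\le C\delta\big(\nu_z+\nu_{\tilde z}+I\{z\ne\tilde z,\ |\rho_z-\rho_{\tilde z}|\le2B\delta\}\big).$$

Let $\Gamma$ be the largest number of the $\rho_z$ in an interval of length $4B\delta$. Chernoff's bound gives $\|\Gamma\|_q\le C_qn\delta$ for each $q$, and $\sum_z\nu_z\le C\Gamma$. So the diagonal contributes at most $C\delta\Gamma/n$ to $\Delta\Phi$, and $\sum_{z\ne\tilde z}(\Delta k_\beta)^2\le C\delta^2n\Gamma$. Lemma A.2 yields $\|\Delta\Phi(\beta)\|_q\le C_q\delta^{3/2}$.

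Take $q>16p$ and a grid of mesh $n^{-2}$ in $\{\|\beta\|\le a\}$. By Markov's inequality, $|\Delta\Phi|\le\delta^{5/4}$ on the whole grid with probability tending to 1. Since $\Phi$ is $Cn$-Lipschitz, $\sup|\Delta\Phi|=o_p(\delta)$. This proves (13). ∎

**Remark 2.** Convolve the uniform density with a normal density so narrow that the total variation distance is below $n^{-2}$. The result is smooth, symmetric, strictly decreasing on $(0,\infty)$ and bounded by $1/2$, and Theorem 2 remains true along this sequence of densities. So even among the disturbance densities admitted in [12], subject to $\mathcal B$ with fixed constants, the $O_p(1/n)$ bound holds uniformly for LTS and does not hold uniformly for LWS.

Finally we show that the exponents in Theorem 1 cannot be improved.

**Theorem 3.** *Under Assumptions $\mathcal U$ there is $c>0$ such that, for all large $n$, LTS has the following properties.*

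*(a) For $(\log n)^2\le k\le c\sqrt n$, with probability at least $c$ some deletion of $k$ observations moves $\hat\beta$ by at least $ck^2/n$.*

*(b) For every $\ell$ and $(\log n)^3/n\le\delta\le c$,*
$$\Pr(\|\hat\beta-\hat\beta_{-\ell}\|\ge\delta)\ge\frac{c}{\sqrt{n\delta}}.$$

**Proof.** Let $(\log n)^3/n\le\delta\le a$, $m=n\delta$, $J=\Delta L_h(\hat\beta)$ and $X=X_n(2C_0)$. Let $\chi(\theta)\in[0,1]$ be a Lipschitz function equal to 1 within distance $a$ of $(0,\gamma)$ and to 0 beyond distance $2a$. Then $\chi J\ge0$.

By Assertion 5 and (11), $\Pr(\chi=1)\ge c_4>0$. If $\chi=1$ and $X_n(t)<\delta$, then $J>2t\delta$. Theorem 1 with $t$ a small multiple of $\sqrt m$ therefore gives
$$\mathbb E\,\chi J\ge c\,\delta\sqrt m.\tag{14}$$

We now bound this mean from above. For $\theta=(\beta,s)$ put
$$\psi_\theta(z)=-\chi(\theta)\,\Delta\big[(s^2-r_z^2)_+\big](\beta).$$
By (9), $\int\psi_\theta\,dP=0$ for every $\theta$. For a typical sample, (10)–(12) with $s=\hat s$ show that $\chi J\le\sum_z\psi_\theta(z)+C\delta\log n$. Atypical samples contribute only $O(\delta n^{-2})$ to the means below, because $|J|\le Cn\delta$ and $|\psi|\le C\delta$.

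Let $\tilde\theta$ belong to the sample in which $z_1$ is replaced by an independent copy. Then $\mathbb E\psi_{\tilde\theta}(z_1)=0$, so
$$\mathbb E\,\chi J\le n\,\mathbb E\big[\psi_\theta(z_1)-\psi_{\tilde\theta}(z_1)\big]+C\delta\log n.$$
Outside the band $\Sigma_\theta=\{|\rho(\beta)-s|\le3B\delta\}$, the second difference in $\psi_\theta$ equals $0$ or $-2(x'v)^2$. There it is unchanged when $\theta$ moves by less than $\delta$. Everywhere it is $O(\delta)$ and Lipschitz in $\theta$. Hence
$$|\psi_\theta(z)-\psi_{\tilde\theta}(z)|\le C\min(\|\theta-\tilde\theta\|,\delta)\big(I\{z\in\Sigma_\theta\}+I\{z\in\Sigma_{\tilde\theta}\}+\delta\big).$$

Suppose both samples are typical and $\chi(\theta)+\chi(\tilde\theta)>0$. By Assertion 1 and (11), the minimum is then at most $CV$, where
$$V=\min(X,\delta)\,I\{\|\hat\beta\|\le3a\}+\delta\,I\{X>a\}+\log n/n.$$
It is also at most $C\tilde V$, the same quantity for the second sample.

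The variable $V$ is symmetric in the observations, and a typical sample has at most $Cm$ points in $\Sigma_\theta$. The pair $(\tilde V,\tilde\theta)$ is independent of $z_1$, and $P(\Sigma_{\tilde\theta})\le C\delta$. Consequently $\mathbb E\,\chi J\le Cm\,\mathbb EV+C\delta\log n$. Using (8) for $\Pr(X>a)$, we obtain
$$\mathbb E\,\chi J\le Cm\,\mathbb E\big[\min(X,\delta)I\{\|\hat\beta\|\le3a\}\big]+C\delta\sqrt m\,\big(\sqrt\delta+(\log n)^{-1/2}\big).\tag{15}$$

(a) By (8), $\mathbb E\min(X,\delta)\le C\delta/\sqrt m$. So $\mathbb E\,\chi J\le C\delta\sqrt m$. By Markov's inequality there is $C_1$ such that, with probability at least $c_4/2$, the sample is typical, $\chi=1$ and
$$L_h(\hat\beta+v)-L_h(\hat\beta)\le J\le C_1\delta\sqrt m.$$
Choose $\delta$ so that $C_1\sqrt m=c_3k$, and apply Assertion 6.

(b) For $\delta$ below a small constant, (14) and (15) give
$$\mathbb E\big[\min(X,\delta)I\{\|\hat\beta\|\le3a\}\big]\ge c\delta/\sqrt m.$$
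By (8), the events $X\le\zeta\delta$ and $X>a$ contribute at most $C(\sqrt\zeta+\sqrt\delta)\delta/\sqrt m$ to this mean. Fix a small $\zeta$. For small $\delta$, with probability at least $c/\sqrt m$ the sample is typical, $\|\hat\beta\|\le3a$ and $\zeta\delta<X\le a$.

On this event Assertion 6 applies with the constant $k=\lceil2C_0/c_3\rceil$ and a point $\beta^*$ attaining $X$, chosen as a symmetric function of the sample. Replace $z_1,\dots,z_k$, one after another, by independent copies. Given the unordered sample, with probability at least $c$ all the old points are favourable and all the new ones have $|y|>\bar s$. The estimate then moves by at least $c\zeta\delta$.

Each replacement passes through a sample of size $n-1$. So the total movement is at most a sum of $2k$ variables, each distributed as $\|\hat\beta-\hat\beta_{-\ell}\|$. It follows that $\Pr(\|\hat\beta-\hat\beta_{-\ell}\|\ge c'\delta)\ge c/\sqrt m$ for some $c'\in(0,1)$. Rescaling $\delta$ concludes the proof. ∎

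## Conclusions

Under Assumptions $\mathcal B$, the $1/n$ sensitivity of LTS does not depend on consistency. A competing fit at distance $\delta$ must use at least $cn\delta$ trimmed observations. Their random contribution makes a near tie unlikely, so the sharp cut-off itself holds the estimate in place. With smooth weights and a flat population criterion, the sample criterion has curvature of order at most $\sqrt n$. Thus the preference for smooth weights conjectured in [12] does not hold uniformly over the disturbances.

The warning in [12] that LTS can occasionally be very sensitive remains correct, and Theorems 1 and 3 say how often this happens. Under $\mathcal U$ one deletion causes a jump of a small fixed size with probability of exact order $n^{-1/2}$, and $\mathbb E\|\hat\beta-\hat\beta_{-\ell}\|$ has the same order. So the advantage proved here concerns typical samples, and we claim none for the mean. Fixed or unbounded carriers, responses with atoms, growing $p$ and an upper bound for LWS have not been treated.

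The asymptotic theory of LTS in [13] and [14] assumes an identified parameter. Without identification, the closest results known to us are those of Caponnetto and Rakhlin [4]. For empirical risk minimization over a Donsker class, they show that the $L_2$-diameter of the $o(n^{-1/2})$-almost-minimizers tends to zero, with a power rate under further hypotheses. The corresponding stability of $k$-means under $o(\sqrt n)$ changes is in [8]. Chatterjee and Ray [5] show for many random optimization problems that, at any fixed resolution, most perturbed optimizers cluster around boundedly many points. For LTS, Theorem 1 covers every resolution down to $1/n$, with sharp exponents.

The reduction of sensitivity to near-minimizers in Assertion 1 follows [4] and [5]. Assertion 2 is a sampling argument of the kind used by Clarkson and Shor [6]. The replacement step in Theorem 3 is the usual link between stability and generalization [3]. The exponent $1/2$ has a well-known counterpart for convex minorants of integrated Brownian motion, studied through Burgers' equation in [10] and [1].

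## Appendix

**Lemma A.1** (Vapnik–Chervonenkis inequalities, see [2], Sections 3 and 5). *Let $\mathcal C$ be the class of Boolean combinations of at most eight half-spaces in $\mathbb R^{p+1}$. It has finite VC dimension. Let $P_n$ be the empirical measure of $n\ge2$ independent points with an arbitrary law $P$. With constants independent of $P$ and $n$:*

*(a) $\mathbb E\sup_{S\in\mathcal C}|P_n(S)-P(S)|\le Cn^{-1/2}$.*

*(b) For fixed $\eta>0$, this supremum exceeds $\eta$ with probability at most $Ce^{-cn}$.*

*(c) With probability at least $1-n^{-3}$, all $S\in\mathcal C$ satisfy*
$$|P_n(S)-P(S)|\le C\big(\sqrt{P(S)\log n/n}+\log n/n\big).$$

**Lemma A.2** (randomization and Khinchin's inequality for chaos, see [7], Sections 3.2 and 3.5). *Let $g$ be a bounded symmetric kernel with $\int g(z,\cdot)\,dP=0$ for all $z$. For $q\ge2$ there is $C_q$, depending only on $q$, such that*
$$\Big\|\sum_{i\ne j}g(z_i,z_j)\Big\|_q\le C_q\Big\|\Big(\sum_{i\ne j}g^2(z_i,z_j)\Big)^{1/2}\Big\|_q.$$
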